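\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newcommand{\rmdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{Undecidability of Convergence for Fluid Approximations of PEPA Models with Two Synchronisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluid approximation of a PEPA model is a set of piecewise linear ordinary differential equations (ODEs), and steady-state measures are read off from the limit of their solution. Ding and Hillston asked when this limit exists. We show that there is a fixed model, with rational rates, two component types and two synchronisations, for which no algorithm can decide from the initial state whether the solution converges. This holds even when the underlying Markov chains are irreducible. Here a synchronisation is a shared action type enabled in one local derivative of each participant. For irreducible components two synchronisations are needed, since with one the solution always converges. However, we also give a fixed model with two component types and one synchronisation for which it is undecidable whether the ODEs eventually become linear. Both models have many local derivatives, and both reductions use specially constructed, non-generic initial states.
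\end{abstract}
\end{frontmatter}

\section{Introduction}

The stochastic process algebra PEPA~\cite{H96} describes a system as a cooperation of sequential components, and assigns to it a continuous time Markov chain (CTMC). When components are replicated many times, this chain is too large to solve. Hillston's fluid approximation~\cite{H05} replaces it by a set of ODEs, one for each local derivative. In practice the ODEs are integrated until the solution appears to settle, and performance measures are computed from the final value.

Ding and Hillston~\cite{DH} studied whether the solution really does settle. They proved convergence under a condition on the underlying CTMCs, which they conjectured always to hold. They also analysed two small cases: all models with two component types and one synchronisation, and a particular model with two component types and two synchronisations. In both cases their method was to show that, for suitable populations, the ODEs become linear after a finite time. They left open the problem of a checkable criterion for general models.

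This paper shows that no complete algorithmic criterion exists, even with two component types and two synchronisations. We construct one such model and, for each input of a universal counter machine, an initial state. If the machine runs for ever, the solution converges exponentially. If it halts, the solution oscillates for ever, with an amplitude of at least a fixed fraction of the population (Theorem~\ref{thm:two}). With one synchronisation and irreducible components, convergence cannot fail. But we show that in this class it is undecidable whether the ODEs become linear, which is the property on which the analytic method of~\cite{DH} rests (Theorem~\ref{thm:one}). Both theorems concern the solution from a given initial state.

Counter machines have been simulated before by timed continuous Petri nets, using many minimum terms~\cite{RHS}. Here only one or two minimum terms are available, and everything else must be the evolution of a finite Markov chain. We let a single synchronisation do the whole computation by time sharing. A slowly decaying transient makes its two apparent rates cross briefly at several fixed phases of a cycle, and each phase acts as a separate nonlinear element. The crossings become shorter quickly enough for the errors to remain harmless throughout an infinite computation. The second synchronisation turns halting into a lasting oscillation.

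Section~2 recalls the derived ODEs and gives two elementary tools. Section~3 introduces the two models. Section~4 simulates a counter machine by a reflection problem that tolerates errors, and Section~5 shows that the derived ODEs solve this problem. The two theorems are proved in Section~6. Section~7 discusses related work and Section~8 concludes.

\section{PEPA models and their fluid approximations}

\subsection{The derived ODEs}

We use the semantics of~\cite{DH}, without passive rates or self-loops. Each component type has finitely many local derivatives, and $\mathbf x[P]$ is the population of the derivative $P$. An individual activity of rate $r$ from $P$ to $P'$ carries the flow $r\mathbf x[P]$. A \emph{synchronisation} is a shared action type which is enabled in exactly one derivative $P_i$ of each participating type $i$, with apparent rate $r_i$. It removes the flow
\[
 \min_i r_i\,\mathbf x[P_i]
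\]
from each $P_i$, and passes it to the successors of $P_i$ in fixed proportions. A component type is \emph{irreducible} if its transition graph, including the shared activities, is strongly connected.

The derived ODEs have unique global solutions, which preserve nonnegativity and the population of each type~\cite[Theorems~1 and~5, Proposition~3]{DH}. They are positively homogeneous, so a rational initial state may be replaced by a multiple with integer entries. A solution is \emph{eventually linear} if, after some time, the minimum in each synchronisation is always attained by the same participant.

We write $y_+=\max\{y,0\}$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real parts.

\subsection{Convergence with one synchronisation}

The following observation serves only to locate the threshold. The undecidability proofs do not use it.

\begin{proposition}\label{prop:one}
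If a model has irreducible component types and at most one synchronisation, then every nonnegative solution converges.
\end{proposition}

\begin{proof}
Types that do not synchronise follow the forward equation of a CTMC and may be discarded. Let $\pi_i>0$ be the stationary vector of type $i$ running alone with all its activities, scaled so that $r_i\pi_i[P_i]=1$, and put $\pi=(\pi_i)_i$. If $\mathbf x(t)$ is a solution, so is $\mathbf x(t)-\lambda\pi$ for any constant $\lambda$. Since nonnegativity is preserved, $\lambda(t)=\min_P\mathbf x(t)[P]/\pi[P]$ increases to a limit $\lambda_\infty$.

Take a solution starting at a limit point of $\mathbf x(t)$ and subtract $\lambda_\infty\pi$. The result is a nonnegative solution with a zero entry at every time. Each $P_i$ can be reached from all derivatives of its type by individual activities. So if every type had positive population in this solution, the shared flow would immediately become positive, and so would all entries. Thus some type $i$ has population zero in it, which means that $\mathbf x_i(t)\to\lambda_\infty\pi_i$.

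The shared flow of $\mathbf x(t)$ lies between $\lambda(t)$ and $r_i\mathbf x(t)[P_i]$, so it converges. For each type, the generator of the individual activities has a single closed class, and is therefore Hurwitz on vectors with sum zero. The shared flow is a convergent input with sum zero, so the solution converges.
\end{proof}

\subsection{Labelled local derivatives}

To store a linear system in a component, we label some derivatives by vectors and follow the sum of the labels of all copies. The rates come from an invariant polytope, as in the theory of phase-type distributions~\cite{OC}.

\begin{lemma}\label{lem:label}
Let $A$ be a rational Hurwitz matrix. Every bounded set is contained in a bounded set $\mathcal B$ with the following property. There are a rational $\kappa>0$ and a finite set $\mathcal L_0\subset\mathcal B$ of rational points, with $0$ in the interior of its convex hull, such that every finite set $\mathcal L$ of rational points with $\mathcal L_0\subset\mathcal L\subset\mathcal B$ admits positive rationals $r_{\ell\ell'}$ satisfying
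\begin{equation}\label{eq:label}
 \sum_{\ell'\in\mathcal L\setminus\{\ell\}}r_{\ell\ell'}(\ell'-\ell)=A\ell+\kappa\ell,\qquad \ell\in\mathcal L .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\kappa$ so that $A+\kappa\,\mathrm{Id}$ is Hurwitz. In the norm given by a quadratic Lyapunov function, $S=\mathrm{Id}+h(A+\kappa\,\mathrm{Id})$ is a strict contraction for a small rational $h>0$. Let $\mathcal B$ be a large closed ball about $0$ in this norm, and choose $\mathcal L_0$ so that $S\mathcal B$ lies in the interior of its convex hull. Each $S\ell$ is then a convex combination of all points of $\mathcal L$ with positive rational weights. Dividing the weights by $h$ gives~\eqref{eq:label}.
\end{proof}

\section{Two models with two component types}

Both models depend on a rational Hurwitz matrix $A$, rational vectors $b,c$ and positive rationals $L,\delta$, which will be fixed in Section~5. We apply Lemma~\ref{lem:label} with $\mathcal L=\mathcal L_0\cup\{b,-b,-3b\}$, and require
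\begin{equation}\label{eq:delta}
 3\delta\,|c\cdot\ell|<\kappa\qquad\text{for all }\ell\in\mathcal B .
\end{equation}
An individual activity of rate $r$ is written $(r)$. Lower case letters denote populations. It is convenient to call the initial time $t_0$.

\subsection{A model with two synchronisations}

\begin{model}\label{mod:two}
The type $X$ has derivatives $X_1,\dots,X_5$ and $X_{[\ell]}$, $\ell\in\mathcal L$:
\begin{align*}
X_1&\rmdef(\beta,4L).X_2+(3L/2).X_3+(L/2).X_{[-b]}\\
X_2&\rmdef(3L/2).X_5+(L/2).X_{[b]}\\
X_3&\rmdef(\alpha,4L).X_4+(L).X_1\\
X_4&\rmdef(L).X_3+(L).X_1\\
X_5&\rmdef(L).X_1\\
X_{[\ell]}&\rmdef\big(\tfrac{\kappa-3\delta c\cdot\ell}{2}\big).X_3+\big(\tfrac{\kappa+3\delta c\cdot\ell}{2}\big).X_5+\sum_{\ell'\ne\ell}(r_{\ell\ell'}).X_{[\ell']}.
\end{align*}
The type $Y$ is obtained by exchanging $\alpha$ and $\beta$, and replacing all labelled derivatives by the single derivative $Y_6\rmdef(L/2).Y_3+(L/2).Y_5$. The copies of $X$ cooperate with the copies of $Y$ over $\{\alpha,\beta\}$.
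\end{model}

\begin{lemma}\label{lem:red2}
Start Model~\ref{mod:two} with $\sum_\ell x_{[\ell]}=2L/\kappa$ and
\[
 (x_1,\dots,x_5)=(2,2,\tfrac43-w_0,\tfrac83,4+w_0),\qquad (y_1,\dots,y_6)=(\tfrac43,\tfrac83,1,2,5,2).
\]
Put $w=4-x_3-x_4$, $a=4-\frac32y_2$, $v=y_3+y_4-3$, $u=\frac32x_2-3$ and $\xi=\frac{3}{2L}\sum_\ell x_{[\ell]}\ell$. Then initially $a=v=u=0$ and $w=w_0$, and
\begin{equation}\label{eq:two}
\begin{gathered}
 a'=6L(w_+-a),\qquad v'=L(a-v),\qquad u'=6L(\min\{v,1\}-u),\\
 w'=L(u+\delta\,c\cdot\xi-w),\qquad \xi'=A\xi+bu .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The sums $x_1+x_2$, $x_3+x_4+x_5$ and $\sum x_{[\ell]}$ satisfy a closed linear system, and start at its equilibrium $(4,8,2L/\kappa)$. The corresponding sums for $Y$ stay at $(4,8,2)$.

Let $f_\alpha,f_\beta$ be the shared flows. We have $x_4'=f_\alpha-2Lx_4$ and $y_2'=f_\alpha-2Ly_2$, so $x_4=y_2$ at all times. Similarly $x_2'=f_\beta-2Lx_2$ and $y_4=x_2$. Hence
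\begin{align*}
 f_\alpha&=4L\min\{x_3,y_1\}=4L(4-w_+-y_2),\\
 f_\beta&=4L\min\{x_1,y_3\}=4L(3+\min\{v,1\}-x_2).
\end{align*}
This gives the equations for $a$ and $u$. The others follow from $\frac32y_1=2+a$, $\frac32x_1=3-u$ and
\begin{align*}
 (y_3+y_4)'&=L(\tfrac32y_1+1-y_3-y_4),\\
 (x_3+x_4)'&=L(\tfrac32x_1+1-\delta\,c\cdot\xi-x_3-x_4),\\
 \xi'&=A\xi+\tfrac34(x_2-x_1)b,
\end{align*}
where the last line uses~\eqref{eq:label}.
\end{proof}

\subsection{A model with one synchronisation}

\begin{model}\label{mod:one}
The type $X$ is given by
\begin{gather*}
X_1\rmdef(\alpha,L).X_2+(L).X_{[b]},\qquad X_2\rmdef(L).X_{[-3b]},\qquad X_3\rmdef(L).X_{[b]},\\
X_{[\ell]}\rmdef\big(\tfrac{\kappa-\delta c\cdot\ell}{2}\big).X_1+\big(\tfrac{\kappa+\delta c\cdot\ell}{2}\big).X_3+\sum_{\ell'\ne\ell}(r_{\ell\ell'}).X_{[\ell']}.
\end{gather*}
The type $Y$ is obtained by replacing all labelled derivatives by $Y_4\rmdef(L/2).Y_1+(L/2).Y_3$. The two types cooperate over $\{\alpha\}$.
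\end{model}

\begin{lemma}\label{lem:red1}
Start Model~\ref{mod:one} with $\sum_\ell x_{[\ell]}=4L/\kappa$ and
\[
 (x_1,x_2,x_3)=(1-w_0,1,2+w_0),\qquad (y_1,\dots,y_4)=(1,1,2,4).
\]
Put $w=y_1-x_1$, $u=2-2x_2$ and $\xi=\frac1{2L}\sum_\ell x_{[\ell]}\ell$. Then initially $u=0$ and $w=w_0$, and
\begin{equation}\label{eq:one}
 u'=2L(w_+-u),\qquad w'=L(\delta\,c\cdot\xi-w),\qquad \xi'=A\xi+bu .
\end{equation}
\end{lemma}

\begin{proof}
As before, the relations $x_1+x_2+x_3=4$, $\sum x_{[\ell]}=4L/\kappa$, $y_1+y_2=2$ and $x_2=y_2$ persist. So $w=2-x_1-x_2$. The equations follow from $x_2'=L(2-w_+-2x_2)$, $(x_1+x_2)'=L(2-\delta c\cdot\xi-x_1-x_2)$ and $\xi'=A\xi+(2-2x_2)b$.
\end{proof}

\begin{remark}\label{rem:irr}
The component types of both models are irreducible. So is the aggregated CTMC started from any integer state proportional to those of Lemmas~\ref{lem:red2} and~\ref{lem:red1}. Indeed, individual activities lead from any state to the state with all copies in $X_1$ and $Y_1$. The initial state can be reached from there, because the derivatives entered only by a shared activity are occupied in matching pairs.
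\end{remark}

\section{Simulating a counter machine: a reflection approach}

Fix a two-counter machine $\mathcal M$ for which it is undecidable, given $k\in\mathbb N$, whether $\mathcal M$ halts from the counter values $(k,0)$~\cite{Minsky}. Each control state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The halting state is given a transition to itself that leaves the counters unchanged. For the input $k$ we put
\[
 t_0=\big(n_0(k+1)\big)^8,\qquad E(t)=t^{3/4}.
\]
Here $n_0$ is a large integer, independent of $k$, which is fixed after all other parameters. Constants, including those in $O(\cdot)$, do not depend on $k$, $n_0$ or time, unless stated otherwise.

\subsection{A program of elementary instructions}

Consider vectors $d=(e,s,g)$, where $e$ is a scalar unit, $s$ has an entry $s_\omega$ for each control state $\omega$, and $g\in\mathbb R^2$. Say that $d$ \emph{represents} a configuration if $e>0$ and, entry by entry, $s/e$ is within $1/8$ of the indicator vector of its control state and $g/e$ is within $1/8$ of its counters.

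The function $\chi(y)=(2y-e/2)_+-(2y-3e/2)_+$ equals $0$ for $y\le e/4$ and $e$ for $y\ge3e/4$. Give an unconditional transition out of $\omega$ the weight $\chi(s_\omega)$. Give the zero and nonzero branches of a test of counter $i$ at $\omega$ the weights $\chi(s_\omega-g_i)$ and $\chi(s_\omega)-\chi(s_\omega-g_i)$. Let $\Phi$ be the map which keeps $e$, replaces $s_\omega$ by the total weight of the transitions into $\omega$, and adds to $g$ the weighted sum of the counter changes.

If $d$ represents a configuration, the transition taken by $\mathcal M$ has weight $e$ and all others have weight $0$. So $\Phi(d)$ represents the next configuration, with no error in $s/e$ and with the same error as before in $g/e$. Since $y=y_+-(-y)_+$, we can write $\Phi(d)=\sum_l\mathbf f_l\,(\mathbf g_l\cdot d)_+$ with finitely many rational vectors $\mathbf f_l,\mathbf g_l$.

We use registers $\mathbf r=(d,d^*,d^\circ)$, where $d^*$ has the size of $d$ and $d^\circ$ is a scalar. An \emph{instruction} is a map
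\[
 \mathbf r\mapsto\mathbf r+\mathbf b\,(\mathbf c\cdot\mathbf r)_+,\qquad \mathbf b,\mathbf c\text{ rational},\quad \mathbf c\cdot\mathbf b=-1 .
\]

\begin{lemma}\label{lem:prog}
There is an $M$ such that, for every integer $\Theta$, some composition of $M$ instructions $(\mathbf b_i,\mathbf c_i)$, $0\le i<M$, sends $(d,0,0)$ to $(\Theta\Phi(d),0,0)$ and takes only values of the form $(\cdot,0,0)$.
\end{lemma}

\begin{proof}
Two instructions, with $\mathbf c\cdot\mathbf r=y$ and $\mathbf c\cdot\mathbf r=-y$, clear a scalar register $y$. They can at the same time add $\Theta y$ to another register. One instruction adds $(\mathbf g_l\cdot d-d^\circ)_+$ to $d^\circ$, and $\mathbf f_l$ times this amount to $d^*$. For each $l$, apply the latter and clear $d^\circ$. Then clear $d$. Finally clear $d^*$ while adding $\Theta d^*$ to $d$.
\end{proof}

\subsection{The reflection problem}

The instructions will be executed in turn under the control of a cyclic clock, as in the construction of Gamarnik and Katz~\cite{GK}. Our clock and data grow geometrically, so that they outrun errors of size $E(t)$.

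Put $N=3M+3$ and choose integers $\rho\ge8$ and $\Theta$ with
\begin{equation}\label{eq:theta}
 4(3\rho)^{3N/4}\le\Theta\le\tfrac14(\rho/2)^N .
\end{equation}
Each \emph{slack} $z$ below has its own continuous nondecreasing \emph{push} $I$, with $I(t_0)=0$. The $N$ clock slacks, indexed modulo $N$, are
\[
 z_j(t)=z_j(t_0)-(t-t_0)+I_j(t)+(1+\rho)\sum_{l\in\mathbb Z_N\setminus\{j-1,j\}}I_l(t),
\]
where $z_{-1}(t_0)=z_0(t_0)=0$ and $z_j(t_0)=\rho t_0$ otherwise. The $M$ instruction slacks and the two alarm slacks are
\[
 z^{(i)}=z_{3i+1}-\mathbf c_i\cdot\mathbf r,\qquad
 z^{\pm}=z_{3M+1}-\mathbf c_M\cdot\mathbf r\pm(I^+-I^-),
\]
where
\[
 \mathbf r(t)=\mathbf r(t_0)+\sum_{i<M}\mathbf b_iI^{(i)}(t),\qquad \mathbf c_M\cdot\mathbf r=s_{\mathrm{halt}}-e/2 .
\]
We take $\mathbf r(t_0)=(d_0,0,0)$, where $d_0$ represents the initial configuration exactly, with unit $t_0^{7/8}$.

Indexing all these slacks by a set $\mathcal J$, we have
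\begin{equation}\label{eq:refl}
 z_j(t)=z_j(t_0)-(t-t_0)+\sum_{l\in\mathcal J}R_{jl}I_l(t),\qquad j\in\mathcal J .
\end{equation}
The matrix $R$ is rational, independent of $k$ and $n_0$, and has unit diagonal. The vector $z(t_0)$ is rational, computable from $k$, and $O(t_0)$.

\begin{definition}
The pushes form an \emph{approximate solution} on an interval starting at $t_0$ if, for every $j$,
\begin{enumerate}
\item[(R1)] $I_j$ is constant on every subinterval on which $z_j>E$;
\item[(R2)] if $t\ge t_0+4\pi$ and $z_j(t)\le-E(t)$, then $I_j(t)-I_j(t-4\pi)\ge t^{1/20}$.
\end{enumerate}
\end{definition}

\subsection{Behaviour of approximate solutions}

We fix an approximate solution. If its interval is bounded, the statements below are understood up to the end of that interval.

\begin{lemma}\label{lem:floor}
If $z_j(t')\ge0$ and $z_j(t)+t-I_j(t)$ is nondecreasing on $[t',t'']$, then $z_j>-E$ on $[t',t'']$. In particular, the clock slacks always exceed $-E$.
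\end{lemma}

\begin{proof}
Let $t$ be the first time with $z_j(t)=-E(t)$. As $z_j$ falls at speed at most one, $t-t'\ge E(t)>4\pi$. By (R2),
\[
 z_j(t-4\pi)\le z_j(t)+4\pi-t^{1/20}<-E(t-4\pi),
\]
which contradicts the choice of $t$.
\end{proof}

\begin{lemma}\label{lem:clock}
There are times $t_0<t_1<\cdots$ with $\rho/2\le t_{m+1}/t_m\le3\rho$ such that, in the \emph{phase} $[t_m,t_{m+1}]$, the clock satisfies
\begin{gather*}
 |z_m(t)|\le E(t),\qquad z_j(t)\ge t\quad\text{for } j\ne m-1,m,m+1,\\
 \sum_{j\in\mathbb Z_N}\big(I_j(t)-I_j(t_m)\big)=t-t_m+O(E(t)).
\end{gather*}
\end{lemma}

\begin{proof}
Assume inductively that at $t_m$ we have $|z_{m-1}|,|z_m|\le E$, and that the other clock slacks lie in $[\rho t_m/2,2\rho t_m]$. Let $t_{m+1}$ be the first later time at which one of these others equals $E$. By (R1), only $I_{m-1}$ and $I_m$ among the clock pushes move before then. Write $\Delta$ for an increment since $t_m$.

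During this time $\Delta z_m=-\Delta t+\Delta I_m$. So $z_m$ decreases whenever it exceeds $E$, and with Lemma~\ref{lem:floor} we get $|z_m|\le E$ and $\Delta I_m=\Delta t+O(E)$. Hence $z_{m-1}=\rho\Delta t+\Delta I_{m-1}+O(E)$, and (R1) gives $\Delta I_{m-1}=O(E)$. Therefore
\[
 \Delta z_{m+1}=-\Delta t+O(E),\qquad \Delta z_j=\rho\Delta t+O(E)\quad(j\ne m,m+1).
\]
It is thus $z_{m+1}$ that reaches $E$, and $t_{m+1}=t_m+z_{m+1}(t_m)+O(E(t_{m+1}))$. This proves the assertions for this phase. Since $t_m\le t_{m+1}/4$, the last display also restores the induction hypothesis at $t_{m+1}$.
\end{proof}

\begin{proposition}\label{prop:sim}
Let $I_\Sigma=\sum_{j\in\mathcal J}I_j$. If $\mathcal M$ does not halt on $k$, then $I_\Sigma(t)\le2t$. If the approximate solution is defined on $[t_0,\infty)$, then $I_\Sigma(t)\to\infty$, and $I_\Sigma(t)/t$ is unbounded when $\mathcal M$ halts on $k$.
\end{proposition}

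\begin{proof}
Cycle $n$ is the interval $[\tau_n,\tau_{n+1}]$, where $\tau_n=t_{nN}$. Its $i$th \emph{window}, $0\le i\le M$, consists of its phases $3i$, $3i+1$ and $3i+2$. Outside the $i$th windows we have $z_{3i+1}\ge t$. We first argue for as long as
\begin{equation}\label{eq:boot}
 |\mathbf c_i\cdot\mathbf r(t)|\le t/2\qquad(0\le i\le M).
\end{equation}

By (R1), $I^{(i)}$ moves only in the $i$th windows. In such a window,
\[
 z^{(i)}=z_{3i+1}-y+\Delta I^{(i)},
\]
where $y$ is the value of $\mathbf c_i\cdot\mathbf r$ at its start and $\Delta$ denotes the increment since then. As $z_{3i+1}>-E$, (R1) gives $\Delta I^{(i)}\le y_++2E$. Lemma~\ref{lem:floor} applies to $z^{(i)}$ in the window, and $z_{3i+1}\le E$ in the middle phase. So $\Delta I^{(i)}\ge y-2E$ at the end of the window. Thus instruction $i$ is executed with error $O(E)$.

Instructions are Lipschitz. By Lemma~\ref{lem:prog}, $d^*$ and $d^\circ$ are therefore $O(E(\tau_n))$ at time $\tau_n$, and the values $d_n=d(\tau_n)$ satisfy
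\begin{equation}\label{eq:rec}
 d_{n+1}=\Theta\Phi(d_n)+O(E(\tau_n)).
\end{equation}

Let $e_n$ be the unit of $d_n$, and put $\eta_n=2^{-n}t_0^{-1/8}$. We claim that $d_n$ represents the $n$th configuration of $\mathcal M$, and that
\[
 e_n/\tau_n\le\eta_n,\qquad E(\tau_n)/e_n\le\eta_n .
\]
This holds for $n=0$. If it holds up to $n$, then~\eqref{eq:rec} gives $e_{n+1}=\Theta e_n(1+O(\eta_n))$, and the two inequalities for $n+1$ follow from~\eqref{eq:theta} and Lemma~\ref{lem:clock}. The new error in $s/e$ is $O(\eta_n)$. The counters are at most $k+n+1$, so the error in $g/e$ increases by $O((k+n+1)\eta_n)$. These increases sum to $O(1/n_0)$, which proves the claim. Throughout cycle $n$ we now have $|\mathbf r(t)|=O((k+n+1)e_n)=O(t/n_0)$, so~\eqref{eq:boot} never fails.

Up to time $t$, the clock pushes sum to $t-t_0+O(E(t))$, and the instruction pushes sum to $O(t/n_0)$. It remains to consider the alarms, whose pushes affect no other slack. In the last window of cycle $n$ we have $d=d_{n+1}$ and $E\le e_{n+1}/8$.

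If $\mathcal M$ does not halt, then $\mathbf c_M\cdot\mathbf r\le-3E$ in these windows. Together with~\eqref{eq:boot}, this gives $z_{3M+1}-\mathbf c_M\cdot\mathbf r>E$ at all times. So $I^\pm$ never move, and $I_\Sigma\le2t$.

If $\mathcal M$ halts, then $\mathbf c_M\cdot\mathbf r\ge3E$ in all but finitely many of these windows. In the middle phase $[t_m,t_{m+1}]$ of each, $z^++z^-\le-4E$. At every time of this phase, (R2) applies to one of the alarms. Hence $I^++I^-$ gains at least a constant times $t_m^{21/20}$ during the phase.
\end{proof}

\section{Fluid analysis (I): time sharing of a synchronisation}

We now choose the parameters so that $w$, sampled at different points of a cycle of length $2\pi$, reproduces all the slacks.

\subsection{A periodic kernel}

Add to $\mathcal J$ a set $\mathcal D$ of three further indices, and put $R_{ij}=0$ for $i\in\mathcal J$, $j\in\mathcal D$. Number all the indices $1,2,\dots$ and define the \emph{sites} $\sigma_j\in[0,2\pi)$ by
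\[
 e^{\mathrm i\sigma_j}=\big(\tfrac{3+4\mathrm i}{5}\big)^{10^j}.
\]
Since $(3+4\mathrm i)/5$ is not a root of unity, the sites satisfy no nontrivial relation modulo $2\pi$ with integer coefficients of absolute value at most $9$.

Call a trigonometric polynomial \emph{rational} if its sine and cosine coefficients are rational. Such polynomials can interpolate any rational values at finitely many points with rational sine and cosine: use products of the functions $1-\cos(t-\sigma)$ as a Lagrange basis. Below, $\|K\|$ is the supremum norm.

\begin{lemma}\label{lem:kernel}
There is a rational trigonometric polynomial $K$ such that
\begin{gather}
 K(\sigma_i-\sigma_j)=-R_{ij}\qquad(i\in\mathcal J,\ j\in\mathcal J\cup\mathcal D),\label{eq:K0}\\
 \sum_{j\in\mathcal D}K(\sigma_j-s)\ge1\qquad\text{for all }s,\label{eq:K1}\\
 \int_0^{2\pi}K>\|K\|\int_0^{2\pi}(1-K)_+ .\label{eq:K2}
\end{gather}
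\end{lemma}

\begin{proof}
Call the points $\sigma_i-\sigma_j$ in~\eqref{eq:K0} \emph{nodes}. They are distinct, except that all pairs $i=j$ give $0$. As $R_{ii}=1$, the prescribed values are consistent.

There is no $s$ for which the three points $\sigma_j-s$, $j\in\mathcal D$, are all nodes. Otherwise, for each $j\in\mathcal D$ we could write $s=\sigma_j+\sigma_l-\sigma_i$ with $i\in\mathcal J$. The three expressions would have the same coefficients. These would be positive at all three indices of $\mathcal D$, whereas at most two can be positive. By compactness, the nodes have a neighbourhood $\mathcal N$, of arbitrarily small measure, that never contains all three points.

Let $\bar R=\max|R_{ij}|$. Take a continuous periodic function with values in $[-\bar R,2\bar R+4]$ which has the prescribed values at the nodes and equals $2\bar R+4$ outside $\mathcal N$. By Weierstrass approximation and a small correction at the nodes, some rational $K$ satisfying~\eqref{eq:K0} is uniformly within $1$ of it. The sum in~\eqref{eq:K1} is then at least $(2\bar R+3)-2(\bar R+1)=1$. In particular $\int_0^{2\pi}K\ge2\pi/3$. The right side of~\eqref{eq:K2} is at most $(2\bar R+5)(\bar R+2)|\mathcal N|$, which can be made smaller.
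\end{proof}

Let $\varphi_2(t)=\prod_{j\in\mathcal J\cup\mathcal D}(1-\cos(t-\sigma_j))$. This function is comparable to the squared distance from $t$ to the sites. Fix an integer $D\ge2\|K\|+1$. Using the Lagrange basis of the sites, define $\varphi_1$ and $\varphi_0$ by
\[
 \big(\varphi_1(\sigma_j),\varphi_0(\sigma_j)\big)=
 \begin{cases}(1,\,-z_j(t_0)-t_0),&j\in\mathcal J,\\ (-D,\,0),&j\in\mathcal D.\end{cases}
\]
Only $\varphi_0$ depends on $k$ and $n_0$, and its coefficients are $O(t_0)$. Put
\[
 f(t)=-t^2\varphi_2(t-t_0)+t\varphi_1(t-t_0)+\varphi_0(t-t_0).
\]

\subsection{Choice of rates and initial states}

Let $\mu=10^{-3}$, and put
\[
 J(\lambda)=\frac{L}{\lambda-\mu+L},\qquad
 H(\lambda)=\begin{cases}\big(\frac{6L}{\lambda-\mu+6L}\big)^2J(\lambda)&\text{in Model~\ref{mod:two}},\\[2pt] \frac{2L}{\lambda-\mu+2L}&\text{in Model~\ref{mod:one}}.\end{cases}
\]
Write $K(t)=\sum_nK_ne^{\mathrm int}$. Define rational trigonometric polynomials $\tilde K$ and $G$ by $\tilde K_n=K_n/H(\mathrm in)$ and $G_n=\tilde K_n/J(\mathrm in)$. Both tend to $K$ as $L\to\infty$.

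Let $\mathcal V$ be the span of the functions $\tau^i\cos n\tau$ and $\tau^i\sin n\tau$, where $0\le i\le2$ and $n$ is at most the larger of the degrees of $K$ and $\varphi_2$. Let $\partial$ denote differentiation on $\mathcal V$, and $\zeta[\tau]$ the value of $\zeta\in\mathcal V$ at $\tau$. We define $A,b,c$ through the equation $\xi'=A\xi+bu$. In Model~\ref{mod:one} we take $\xi=\zeta$ and $c\cdot\xi=\zeta[0]$, where
\[
 \zeta'=(\partial-\mu)\zeta+\eps\,Gu
\]
and $\eps\in(0,1]$ is rational. In Model~\ref{mod:two} we add a damped oscillator and take $\xi=(q,p,\zeta)$, where
\begin{equation}\label{eq:osc}
 q'=p-q/100,\qquad p'=u-q,\qquad c\cdot\xi=10^4p+\zeta[0].
\end{equation}

In both cases $A$ is rational and Hurwitz. Neither $A$ nor $c$ depends on $L$ or $\eps$, and $b$ stays bounded for $L\ge1$. The parameters can therefore be chosen in the following order.
\begin{enumerate}
\item Take $\mathcal B$, $\mathcal L_0$, $\kappa$ from Lemma~\ref{lem:label}, with $\mathcal B$ containing all possible values of $\pm b$ and $-3b$. Then choose $\delta$ satisfying~\eqref{eq:delta}.
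\item Take $L$ so large that $\tilde K$ satisfies~\eqref{eq:K1} with $1/2$ in place of $1$, and that $(1-4\mu/L)(1+88\delta)\ge1+\delta$. One more lower bound is imposed in Lemma~\ref{lem:relay}.
\item Take $\eps$ so small that $\eps\sum_n|G_n|\le\mu/2$. One more upper bound is imposed in the proof of Theorem~\ref{thm:one}.
\end{enumerate}
This fixes the models. The integer $n_0$ is chosen afterwards.

For the input $k$, put $\gamma=t_0^{-3}$ and start from $q=p=0$ and
\[
 w_0=\gamma f(t_0),\qquad \zeta(t_0)[\tau]=\frac{\gamma}{\delta}\Big(f+\frac{f'-\mu f}{L}\Big)(t_0+\tau).
\]
These data are rational and $O(1/t_0)$. Since $0$ is interior to the convex hull of $\mathcal L$, linear programming produces nonnegative rational populations $x_{[\ell]}$ with the required total and the required value of $\xi$. Lemma~\ref{lem:red2} or~\ref{lem:red1} then specifies a nonnegative rational initial state $\mathbf x_k$, computable from $k$.

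Along the solution,
\begin{equation}\label{eq:zeta}
 \zeta(t)[0]=e^{-\mu(t-t_0)}\zeta(t_0)[t-t_0]+\eps\int_{t_0}^te^{-\mu(t-s)}G(t-s)u(s)\,\dd s .
\end{equation}
In Model~\ref{mod:two} we have $0\le u\le1$. So $|\zeta[0]|\le1$, the vector $\xi$ is bounded, and $q,p,p'$ are bounded by an absolute constant. Hence $|\delta c\cdot\xi|\le C_1$ for some $C_1\ge\delta$ independent of $L$ and $\eps$, and
\begin{equation}\label{eq:box}
 a,v\in[0,1+C_1],\qquad u\in[0,1],\qquad w\in[-C_1,1+C_1].
\end{equation}

\subsection{The rescaled equations}

A bar over a variable will denote multiplication by $\gamma^{-1}e^{\mu(t-t_0)}$. Put
\[
 W(t)=\delta\eps\int_{t_0}^t\bar w_+\,\dd s,\qquad U(t)=\delta\eps\int_{t_0}^t\bar u\,\dd s ,
\]
and let $*$ denote convolution over $[t_0,t]$.

By~\eqref{eq:zeta}, the initial state contributes exactly $f$ to $\bar w$. The transfer function from $\bar u$ to $\bar w$ is $J\Psi$, where in Model~\ref{mod:two}
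\begin{equation}\label{eq:psi}
 \Psi(\lambda)=1+\frac{10^4\,\delta\,(\lambda-\mu+0.01)}{(\lambda-\mu)^2+0.01(\lambda-\mu)+1}+\delta\eps\sum_n\frac{G_n}{\lambda-\mathrm in}.
\end{equation}
In Model~\ref{mod:one} only the last term is present. The transfer function from $\bar w_+$ to $\bar u$ is $H$, provided in Model~\ref{mod:two} that $v$ has not exceeded $1$. All poles other than the points $\mathrm in$ have negative real parts. Partial fractions give
\begin{align}
 \bar w&=f+(\tilde K+\tilde F)*\dd U,\label{eq:EU}\\
 \bar w&=f+(K+F)*\dd W,\label{eq:EW}
\end{align}
where $F$ and $\tilde F$ are bounded and decay exponentially. Equation~\eqref{eq:EU} always holds. Equation~\eqref{eq:EW} always holds in Model~\ref{mod:one}, and holds in Model~\ref{mod:two} until $v$ first exceeds $1$.

The impulse response $h$ of $H$ is positive on $(0,\infty)$ and integrable. By~\eqref{eq:box}, $v/(1+C_1)\le\min\{v,1\}\le v$. So in both models $\bar u$ always lies between $h*\bar w_+$ and a fixed positive multiple of it. Consequently
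\begin{equation}\label{eq:UW}
 U(t)=O(W(t)),\qquad W(t)=O(U(t+1)).
\end{equation}

\subsection{A dichotomy}

The sites in $\mathcal D$ ensure that $W$, once it is large, keeps growing whatever else happens.

\begin{lemma}\label{lem:grow}
There is a constant $C_*\ge3$ such that, if $W(t)>C_*t$ for some $t$, then $W(t)/t^n\to\infty$ for every $n$.
\end{lemma}

\begin{proof}
Let $T\ge t_0$. Let $S$ be the set of $t\in[T,2T-8]$ such that $t-t_0\in[0,T^{-1/2}]$ modulo $2\pi$. Then $|S|\ge\sqrt T/10$, and $f(t+\sigma_j)=O(T)$ for $t\in S$. By~\eqref{eq:EU} and the choice of $L$, there is a constant $C$ such that for $t\in S$
\begin{align*}
 \sum_{j\in\mathcal D}\bar w(t+\sigma_j)\ge{}&\tfrac12U(T)-CT-C\big(U(t+2\pi)-U(t)\big)\\
 &-\sum_{j\in\mathcal D}(|\tilde F|*\dd U)(t+\sigma_j).
\end{align*}
Integrate over $S$. The left side gives at most $3W(2T-1)/(\delta\eps)$, which is $O(U(2T))$ by~\eqref{eq:UW}. The last two terms also give $O(U(2T))$. Thus, for a constant $c_1>0$,
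\[
 U(T)\ge4CT\quad\Longrightarrow\quad U(2T)\ge c_1\sqrt T\,U(T).
\]
As $c_1\sqrt{t_0}\ge2$, the implication can be iterated, and $U$ then grows faster than every power. By~\eqref{eq:UW} the same is true of $W$. Also by~\eqref{eq:UW}, if $C_*$ is large, $W(t)>C_*t$ gives the hypothesis at $T=t+1$.
\end{proof}

Fix disjoint arcs around the sites. For $j\in\mathcal J\cup\mathcal D$, let $I_j(t)$ be the part of $W(t)$ accumulated at times $s$ with $s-t_0$ in the arc of $\sigma_j$. Put
\[
 z_j(t)=-t\varphi_1(\sigma_j)-\varphi_0(\sigma_j)-\sum_{l\in\mathcal J\cup\mathcal D}K(\sigma_j-\sigma_l)I_l(t).
\]
For $j\in\mathcal J$ this agrees with~\eqref{eq:refl}, by~\eqref{eq:K0}.

\begin{lemma}\label{lem:sample}
Suppose that $W(t)\le C_*t$ on an interval starting at $t_0$. On this interval $W=\sum_jI_j$, and (R1) and (R2) hold for all $j\in\mathcal J\cup\mathcal D$. In Model~\ref{mod:two}, moreover, $v\le1/2$.
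\end{lemma}

\begin{proof}
By~\eqref{eq:EU} and~\eqref{eq:UW},
\begin{equation}\label{eq:crude}
 \bar w(t)=-t^2\varphi_2(t-t_0)+O(t).
\end{equation}
So $\bar w_+=O(t)$. In Model~\ref{mod:two} it follows that $\bar v=O(t)$ and $v=O(t_0^{-2})$. Thus~\eqref{eq:EW} is valid in both models.

By~\eqref{eq:crude}, $\bar w(t)>0$ only if $t-t_0$ is within $C_2t^{-1/2}$ of a site modulo $2\pi$, for a constant $C_2\ge1$. Hence $W=\sum_jI_j$, and $W$ increases by $O(\sqrt t)$ in each period. It follows that $F*\dd W=O(\sqrt t)$, and that each $z_j$ varies by $O(\sqrt t)$ in a period.

Suppose that $t-t_0$ is within $C_2t^{-1/2}$ of $\sigma_j$. In~\eqref{eq:EW}, replace the arguments of $\varphi_1$ and $\varphi_0$ by $\sigma_j$, and the argument of $K$ by the corresponding difference of sites. The error is
\[
 O(\sqrt t)+O\Big(\int_{t_0}^ts^{-1/2}\,\dd W(s)\Big)=O(\sqrt t),
\]
by integration by parts. So at such times
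\[
 \bar w(t)=-z_j(t)-t^2\varphi_2(t-t_0)+O(\sqrt t).
\]
This is negative if $z_j(t)>E(t)$, which proves (R1).

If $z_j(t)\le-E(t)$, take an interval of length $t^{-2/3}$ in $[t-4\pi,t]$ that starts at a time congruent to $t_0+\sigma_j$. On it, $\bar w\ge E(t)-O(t^{2/3})\ge E(t)/2$. So $I_j$ gains at least $\frac12\delta\eps\,t^{1/12}\ge t^{1/20}$, which proves (R2).
\end{proof}

\begin{proposition}\label{prop:dich}
In either model, start from $\mathbf x_k$. If $\mathcal M$ does not halt on $k$, then $W(t)\le2t$ for all $t$, and $W(t)\to\infty$. If $\mathcal M$ halts on $k$, then $W(t)/t^n\to\infty$ for every $n$.
\end{proposition}

\begin{proof}
As long as $W\le C_*t$, the pushes indexed by $\mathcal J$ form an approximate solution. If $\mathcal M$ halts, Proposition~\ref{prop:sim} shows that this bound must fail at some time, and Lemma~\ref{lem:grow} applies.

If $\mathcal M$ does not halt, Proposition~\ref{prop:sim} gives $I_\Sigma\le2t$ as long as $W\le C_*t$. While the pushes indexed by $\mathcal D$ are zero, their slacks are at least $Dt-2\|K\|t>E(t)$. By (R1) they never move. So $W=I_\Sigma\le2t<C_*t$, and by continuity this persists for all time. Proposition~\ref{prop:sim} also gives $W\to\infty$.
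\end{proof}

\section{Fluid analysis (II): the undecidability theorems}

\subsection{Two synchronisations: convergence}

In this subsection we consider Model~\ref{mod:two}. We first show that, after halting, the solution cannot remain in the region $v\le1$. The constants in the next lemma may depend on the solution.

\begin{lemma}\label{lem:escape}
If $v(t)\le1$ for all $t\ge T_1$, then $W(t)=O(t^3)$.
\end{lemma}

\begin{proof}
For $t\ge T_1$ the vector $Z=(\bar a,\bar v,\bar u,\bar\xi,\bar w)$ satisfies an equation
\[
 Z'=A_0Z+b_0\bar w_+,\qquad \bar w=c_0\cdot Z .
\]
The matrix $A_0$ is block triangular. Its diagonal blocks are Hurwitz, except for the block $\partial$, whose eigenvalues are imaginary with Jordan blocks of size three. So $\|e^{A_0s}\|=O(1+s^2)$.

The transfer function $c_0\cdot(\lambda-A_0)^{-1}b_0$ is $\Gamma=HJ\Psi$. For $0<\lambda\le2\mu$, the second term of~\eqref{eq:psi} is at least $89\delta$. The third is at least $-\delta$, because $G_0>0$ and $\eps\sum|G_n|\le1$. Also $HJ\ge1-4\mu/L$. Hence $\Gamma\ge1+\delta$ on $(0,2\mu]$.

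Let $\lambda_0$ be the infimum of those $\lambda>0$ for which $e^{-\lambda t}|Z(t)|$ is integrable. The original solution is bounded, so $\lambda_0\le\mu$. Take $\lambda\in(\lambda_0,2\mu]$ and $T\ge T_1$, and put $\Lambda=\int_0^\infty e^{-\lambda s}\bar w_+(T+s)\,\dd s$. Taking Laplace transforms and using $\bar w\le\bar w_+$, we get
\[
 c_0\cdot(\lambda-A_0)^{-1}Z(T)+\Gamma(\lambda)\Lambda\le\Lambda .
\]
Therefore
\begin{equation}\label{eq:lap}
 \Lambda\le C\lambda^{-3}|Z(T)|,
\end{equation}
with $C$ independent of $\lambda$ and $T$. By variation of constants,
\[
 \int_0^\infty e^{-\lambda s}|Z(T+s)|\,\dd s\le C'\lambda^{-6}|Z(T)| .
\]

Suppose that $\lambda_0>0$, and let $\lambda\downarrow\lambda_0$. Then $\Omega(T)=\int_T^\infty e^{-\lambda_0t}|Z(t)|\,\dd t$ is finite, and $\Omega\le-C'\lambda_0^{-6}\,\Omega'$. So $\Omega$ decays exponentially, which contradicts the definition of $\lambda_0$. Thus $\lambda_0=0$, and~\eqref{eq:lap} with $T=T_1$ and $\lambda=1/t$ proves the lemma.
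\end{proof}

Next we show that the solution cannot settle in the region $v\ge1$. The reason is that $u$ follows the sign of $p$, and so feeds energy into the oscillator~\eqref{eq:osc}.

\begin{lemma}\label{lem:relay}
If $L$ is large enough, then $p\,(u-\frac34)\ge\frac14|p|-3\cdot10^{-4}$ whenever $|p|\le1$.
\end{lemma}

\begin{proof}
Regard $\delta c\cdot\xi$ as an input to the equations for $(a,v,u,w)$ in~\eqref{eq:two}. In the time $Lt$ these equations do not depend on $L$. They are Lipschitz and cooperative, so by Kamke's comparison theorem~\cite{HS} their solutions depend monotonically on the initial state and on the input.

With the constant input $\delta$, the vector field is nonnegative at the lowest corner of the box~\eqref{eq:box}. The solution from this corner therefore increases to an equilibrium. There $u=\min\{(u+\delta)_+,1\}$, so $u=1$. Likewise, with input $-\delta$, the solution from the highest corner decreases to an equilibrium with $u=0$. Hence there is a $T_*$, depending only on $\delta$ and $C_1$, with the following property. If the input has been at least $\delta$ for a time $T_*/L$, then $u\ge1-10^{-4}$. If it has been at most $-\delta$ for that time, then $u\le10^{-4}$.

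Choose $L$ so large that $p$ varies by at most $10^{-4}$ in time $T_*/L$, and recall that $p(t_0)=0$ and $|\zeta[0]|\le1$. If $p(t)\ge3\cdot10^{-4}$, the input has been at least $\delta$ for a time $T_*/L$, so $u(t)\ge1-10^{-4}$. Similarly, $p(t)\le-3\cdot10^{-4}$ implies $u(t)\le10^{-4}$. The inequality follows in these two cases. For $|p|\le3\cdot10^{-4}$ it follows from $|u-\frac34|\le\frac34$.
\end{proof}

\begin{lemma}\label{lem:trap}
There is an absolute constant $\eta>0$ such that $\liminf_{t\to\infty}v(t)\le1-\eta$.
\end{lemma}

\begin{proof}
Put $y=q-\frac14$ and $V=y^2-y+p^2-\frac15py$. By~\eqref{eq:osc},
\[
 \tfrac12V'=p\big(u-\tfrac34\big)-\frac{p^2}{10}+\frac{y}{10}\big(y+\tfrac14-u\big)+\frac{q}{100}\Big(\tfrac12-y+\frac p{10}\Big).
\]
On the ellipse $V=0$ we have $y=0.99y^2+(p-y/10)^2$. So $0\le y\le1.02$, $|p|\le0.61$ and $0.25\le q\le1.27$ there. As $u\le1$, we also have on the ellipse
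\[
 y(y+\tfrac14-u)\ge y^2-\tfrac34y=-p^2+\tfrac15py+\tfrac14y .
\]
With Lemma~\ref{lem:relay}, this gives
\begin{align*}
 \tfrac12V'\ge{}&|p|\,(0.25-0.122-0.021-0.002)\\
 &+y\,(0.025-0.013)+\tfrac1{800}-3\cdot10^{-4}>0
\end{align*}
whenever $V=0$. Initially $V=5/16$, so $V$ stays positive.

For $u\equiv1$, the stable linear system~\eqref{eq:osc} has the equilibrium $(q,p)=(1,0.01)$, where $V<0$. If $v\ge1-\eta$ eventually, then $\liminf u\ge1-\eta$, and $(q,p)$ is eventually within $O(\eta)$ of this point. This is impossible for small $\eta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:two}
There is a PEPA model with rational rates, two irreducible component types and two synchronisations for which the following problem is undecidable: given an integer initial state, does the solution of the derived ODEs converge? It remains undecidable for initial states whose aggregated CTMC is irreducible.

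More precisely, in Model~\ref{mod:two} the total populations of the computable states $\mathbf x_k$ do not depend on $k$, and there are an equilibrium $\mathbf x^*$ and a constant $\eta>0$ such that:
\begin{enumerate}
\item if $\mathcal M$ does not halt on $k$, the solution from $\mathbf x_k$ converges exponentially to $\mathbf x^*$;
\item if $\mathcal M$ halts on $k$, then $\limsup_{t\to\infty}(y_3+y_4)-\liminf_{t\to\infty}(y_3+y_4)\ge\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\mathcal M$ does not halt. By Proposition~\ref{prop:dich} and~\eqref{eq:crude}, $\bar w=O(t^2)$, so $w\to0$ exponentially. By~\eqref{eq:two}, so do $a$, $v$ and $u$. These four variables determine $x_1,\dots,x_5$ and $y_1,\dots,y_6$. The labelled populations satisfy a linear equation with inputs $x_1,x_2$. Its matrix is a transposed generator minus $\kappa\,\mathrm{Id}$, and so is Hurwitz. They therefore converge exponentially too, to a limit independent of $k$.

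Suppose that $\mathcal M$ halts. By Proposition~\ref{prop:dich} and Lemma~\ref{lem:escape}, $v>1$ at arbitrarily large times. Lemma~\ref{lem:trap} now gives the second assertion, since $v=y_3+y_4-3$.

Clearing denominators in $\mathbf x_k$ reduces the halting problem of $\mathcal M$ to the stated problem. The CTMC is irreducible by Remark~\ref{rem:irr}.
\end{proof}

\begin{remark}
The oscillation may begin arbitrarily late. For halting inputs, the first time at which $v$ exceeds $1$ has no computable bound in terms of $k$. Indeed, $v\le1/2$ at all times for the other inputs, so numerical integration up to such a bound would decide halting.
\end{remark}

\subsection{One synchronisation: eventual linearity}

\begin{theorem}\label{thm:one}
There is a PEPA model with rational rates, two irreducible component types and one synchronisation for which the following problem is undecidable: given an integer initial state, is the solution of the derived ODEs eventually linear? More precisely, the solution of Model~\ref{mod:one} from $\mathbf x_k$ is eventually linear if and only if $\mathcal M$ halts on $k$.
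\end{theorem}

\begin{proof}
The sign of $w=y_1-x_1$ determines which participant attains the minimum. If $\mathcal M$ does not halt, then $w>0$ at arbitrarily large times, because $W\to\infty$. Also $w<0$ at arbitrarily large times, by~\eqref{eq:crude}.

Suppose that $\mathcal M$ halts. We show that $w$ is eventually positive. In Model~\ref{mod:one} the function $F$ in~\eqref{eq:EW} does not depend on $\eps$, and neither do the constants in the $O$-terms below. Put
\[
 P_t(s)=\int_{t_0}^tK(s-\tau)\,\dd W(\tau).
\]
Then $\|P_t\|\le\|K\|W(t)$ and $\int_0^{2\pi}P_t=W(t)\int_0^{2\pi}K$.

By Proposition~\ref{prop:dich}, $f(t)=o(W(t))$. So for large $t$, \eqref{eq:EW} gives $\bar w=O(W)$, and hence $W'=O(\eps W)$. It follows that, for large $t$, both $W(t+2\pi)-W(t)$ and $(F*\dd W)(t)$ are $O(\eps W(t))$. Therefore
\begin{equation}\label{eq:frozen}
 \bar w(s)=P_t(s)+O(\eps W(t)),\qquad t\le s\le t+2\pi .
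\end{equation}
By~\eqref{eq:K2}, there is a constant $c_2>0$ such that for every $s$
\[
 \int_0^{2\pi}K(s-\tau)P_t(\tau)_+\,\dd\tau\ge\int_0^{2\pi}P_t-\|P_t\|\int_0^{2\pi}(1-K)_+\ge c_2W(t).
\]
Combining this with~\eqref{eq:frozen}, we find for small $\eps$ that
\[
 P_{t+2\pi}(s)-P_t(s)\ge\delta\eps\big(c_2-O(\eps)\big)W(t)\ge c_3\big(W(t+2\pi)-W(t)\big),
\]
where $c_3>0$ is independent of $\eps$ and $k$. Sum this over successive periods. Since $W\to\infty$, eventually $P_t\ge c_3W(t)/2$ at the start of each period. If $\eps$ was chosen small enough, independently of $k$, then~\eqref{eq:frozen} gives $w>0$ at all large times.
\end{proof}

\section{Related work}

The fluid approximation of PEPA is due to Hillston~\cite{H05}, and its semantics was developed further in~\cite{HB,TGH}. The convergence problem, and its reduction to eventual linearity, come from Ding and Hillston~\cite{DH}. For two component types and one synchronisation, they state eventual linearity when one population is sufficiently larger than the other. Theorem~\ref{thm:one} shows that such sufficient conditions cannot be completed to a decision procedure.

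The closest undecidability result is that of Recalde, Haddad and Silva~\cite{RHS}. They showed that timed continuous Petri nets, whose flows are also minima, can simulate Turing machines, so that basic questions about their long-time behaviour are undecidable. Their construction uses many minimum terms, and their nets need not be cooperations of sequential components. Theorem~\ref{thm:two} needs only two irreducible components and two minimum terms, and by Proposition~\ref{prop:one} one term would not suffice.

For piecewise linear systems without Markovian structure, undecidability is known for saturated linear iterations~\cite{BBKT}, for integer loops with two linear pieces~\cite{BGM}, and for flows with one rectifier in each coordinate~\cite{BK}. Some of these results concern all initial states at once, which ours do not.

Several ideas in the proof have been taken from elsewhere. Gamarnik and Katz~\cite{GK} simulated counter machines by an exact Skorokhod problem driven by a circulant clock. Section~4 adapts this idea so as to tolerate unbounded errors, using an expanding spiral of the kind found by Bernard and El Kharroubi~\cite{BE}. Sharing one nonlinear element in time is the principle of delay-based reservoir computing~\cite{App}, where an external periodic mask provides the timing. In our models the timing comes from a transient of the solution itself. The last step of Lemma~\ref{lem:escape} is the usual argument for Datko's stability criterion.

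\section{Conclusions}

For PEPA models with irreducible components, convergence of the fluid approximation is automatic with at most one synchronisation. With two it is undecidable, even for a fixed model with two component types. Eventual linearity is undecidable already with one synchronisation. Any computable test that certifies convergence must therefore miss some convergent solutions.

The models are large, and the states $\mathbf x_k$ are finely tuned: two apparent rates are exactly equal at the limiting equilibrium, and the leading term of the transient has exact double zeros. The theorems say nothing about generic rates and populations. Nor do they settle whether convergence from \emph{all} initial states is decidable for models with two synchronisations.

\end{document}
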